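\documentclass{amsart}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Zp}{\mathbb{Z}_{p}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\T}{\boldsymbol{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\emergencystretch=3em

\title[Infinite-Depth Limits of $p$-Adic DNNs]{Infinite-Depth Limits of $p$-Adic Deep Neural Networks Outside the Stable Region}
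\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $l$-th layer of a $p$-adic discrete deep network uses the averages of one fixed kernel over the balls of radius $p^{-l}$. Z\'{u}\~{n}iga-Galindo proved that the hidden states converge with the depth when a contraction constant $q$ is less than one, and left open their behavior for larger $q$. We determine how far this theorem extends for symmetric kernels and the activation $\tanh$. For every $q>1$, we construct a continuous positive semidefinite kernel of rank two whose hidden states, for all small inputs, wind forever around a circle of states, although every Picard iteration of the continuous network converges. The coarse-graining errors of this kernel can be kept eventually below any nonincreasing sequence $\omega_{l}\geq1/l$ that is not square summable. This is the exact threshold. For a symmetric kernel with rows bounded in $L^{2}$ and square-summable errors, the even and the odd layers converge for every $q$, and in the positive semidefinite case all layers converge to one state. Finally, we prove a weak regularity lemma in operator norm: the neurons can always be relabelled so that the errors are square summable, and no faster decay can be guaranteed.
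\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
In \cite{ZG}, Z\'{u}\~{n}iga-Galindo studies neural networks indexed by the ring $\Zp$ of $p$-adic integers and obtains two kinds of results. In the stable region, where the state equation is a contraction, the continuous network is the infinite-depth limit of deep neural networks (DNNs) whose layers are successive levels of a tree \cite[Theorem 5.6]{ZG}. Outside this region, the continuous network may have many states and act as a memory \cite[Section 8]{ZG}. How the limit points of the deep networks are related to these multiple states is posed as an open problem in \cite[Remark 5.7]{ZG}.

For positive semidefinite kernels one might expect the contraction hypothesis to be unnecessary, because an energy decreases from each layer to the next. We show by an example that this expectation is false, and we find the exact amount of regularity that replaces the contraction hypothesis.

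\subsection{The model}
Let $p$ be a prime and $\phi=\tanh$. We take a kernel $\bW\in L^{2}(\Zp\times\Zp)$ with integral operator $\T$, and a bias $\bxi\in L^{2}(\Zp)$, and we set $q=\Vert\T\Vert$. Let $\D^{l}$ be the space of functions constant on the balls of radius $p^{-l}$, and let $\bP_{l}$ be the orthogonal projection onto $\D^{l}$.

The input is presented at a fixed level $L\geq1$. It enters the network only through an \emph{input term} $\bu\in\D^{L}$, which depends linearly and continuously on it. The \emph{states} of the continuous network are the fixed points in $L^{2}(\Zp)$ of
\[
\Phi(\bh)=\T\phi(\bh)+\bb,\qquad\bb=\bu+\bxi.
\]
The $p$-adic discrete DNN of \cite[Definition 5.1]{ZG} uses, at level $l$, the bias $\bP_{l}\bxi$ and the kernel $\bW^{(l)}$ of $\bP_{l}\T\bP_{l}$. Since $\phi$ maps $\D^{l-1}$ into $\D^{l}$, its hidden states are
\begin{equation}
\bh^{(L)}=\bP_{L}\bb,\qquad\bh^{(l)}=\bP_{l}\Phi(\bh^{(l-1)}),\quad l>L.\label{DNN}
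\end{equation}
The network has an \emph{infinite-depth limit} if $\bh^{(l)}$ converges in $L^{2}(\Zp)$.

\subsection{Terminology}
The \emph{limit set} $\K$ is the set of limit points of $(\bh^{(l)})$ in $L^{2}(\Zp)$. The \emph{coarse-graining errors} are
\[
\eps_{l}=\eps_{l}(\bW,\bxi)=\Vert(I-\bP_{l})\T\Vert+\Vert(I-\bP_{l})\bxi\Vert_{2}.
\]
A kernel is \emph{symmetric} if $\T$ is self-adjoint, and \emph{positive semidefinite} if in addition $\T\geq0$. It has \emph{bounded rows} if
\[
R=\operatorname*{ess\,sup}_{x}\Vert\bW(x,\cdot)\Vert_{2}<\infty.
\]
Bounded kernels and square-integrable convolution kernels have bounded rows.

A \emph{relabelling} is a measure-preserving Borel bijection $\tau$ between two subsets of $\Zp$ of full measure. We write $f^{\tau}=f\circ\tau$ and $\bW^{\tau}(x,y)=\bW(\tau x,\tau y)$. The map $f\mapsto f^{\tau}$ is unitary and commutes with $\phi$, so it identifies the states and the dynamics of the two continuous networks. It need not commute with the $\bP_{l}$, so it changes the discrete DNN. If $\tau$ preserves each ball of radius $p^{-L}$, it leaves every input term unchanged.

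\subsection{Main results}
The infinite-depth limit exists for every kernel with $q\leq1$. For a positive semidefinite kernel and any $q$, the limit set is a connected set of states (Theorem \ref{Thm_limit_set}).

Our central result is that this set need not be a point. Let $q>1$, and let $\omega_{l}\geq1/l$ be nonincreasing with $\sum\omega_{l}^{2}=\infty$. Theorem \ref{Thm_example} gives a continuous positive semidefinite kernel of rank two and norm $q$, with $\Vert\bW-\bW^{(l)}\Vert_{\infty}\leq\omega_{l}$ for large $l$, and a locally constant bias, such that $\K$ is a whole circle for every small input term.

Theorem \ref{Thm_criterion} shows that the example is optimal. If $\bW$ is positive semidefinite with bounded rows and
\begin{equation}
\sum_{l}\eps_{l}^{2}<\infty,\label{Criterion}
\end{equation}
then $\bh^{(l)}$ converges to a state, for every $q$ and every input. The states are not assumed to be isolated or nondegenerate. For indefinite symmetric kernels, the even and the odd layers converge separately. Thus a modulus of continuity $(\log1/|x-x'|_{p})^{-s}$ is sufficient if and only if $s>1/2$. Just above this threshold, convergence can be polynomially slower than in the stable region (Proposition \ref{Prop_slow}). The criterion covers the radial kernels of \cite{ZG} (Corollary \ref{Cor_radial}).

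The threshold (\ref{Criterion}) has a second meaning. By Theorem \ref{Thm_relabel}, every network with bounded rows and bounded bias satisfies (\ref{Criterion}) after a relabelling. By Proposition \ref{Prop_relabel_sharp}, no stronger decay can be guaranteed. Hence the regularity that deep networks need is exactly the regularity that a good labelling of the neurons can always supply.

\subsection{Organization}
Section \ref{Sec_related} describes earlier work, and Section \ref{Sec_prelim} fixes notation. Section \ref{Sec_limit} treats limit sets. The example is constructed in Section \ref{Sec_example}, the matching convergence theorem is proved in Section \ref{Sec_criterion}, and relabellings are studied in Section \ref{Sec_relabel}. Section \ref{Sec_discussion} lists what remains open.

\section{\label{Sec_related}Related work}

\subsection{Symmetric networks}
The closest result is \cite[Theorem 5.6]{ZG}, which allows any Lipschitz activation but requires a contraction. That convergence of a family of finite networks may depend on the labelling is remarked in \cite[Section 10.1]{ZG}. For a fixed finite symmetric network with parallel updates, Marcus and Westervelt \cite{MW} showed that the attractors have period at most two, and gave the eigenvalue condition that excludes period two; see also Koiran \cite{Koiran}. Section \ref{Sec_limit} adapts their Lyapunov function to layers of growing width.

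\subsection{Ring attractors}
Cosine kernels with a circle of states go back to the ring model \cite{BBS}, and it is well known that inhomogeneities make the activity drift along the circle \cite{Zhang}. It is also classical that a vanishing forcing can carry a trajectory around a circle of equilibria; see \cite{MST} for the general theory. In (\ref{DNN}), however, no forcing can be chosen. The only perturbation is the averaging of the network's own parameters, and it never increases the energy.

\subsection{Perturbed gradient systems}
Section \ref{Sec_criterion} combines two known ideas. The first is the superconvergence of iterated Galerkin approximations, due to Sloan \cite{Sloan} and developed for nonlinear equations in \cite{AP}. The second is the method of \L ojasiewicz and Simon \cite{Loj}, \cite{Simon}, which has been extended to perturbed flows \cite{HT} and to inexact iterations \cite{QMLM}. For errors $\eta_{l}$ and constant steps, \cite[Theorem 1]{QMLM} requires $\sum_{l}(\sum_{j\geq l}\eta_{j}^{2})^{\mu}<\infty$ for some $\mu<1$. This fails for $\eta_{l}=1/(l\log^{2}l)$, so we include a direct argument that reaches (\ref{Criterion}).

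\subsection{Weak regularity}
The lemma of Frieze and Kannan \cite{FK} approximates a bounded kernel, using $2^{l}$ cells, with error $O(l^{-1/2})$ in the cut norm. Boedihardjo, Strohmer and Vershynin \cite[Theorem 5.6]{BSV} obtain this rate in $L^{2}$ for bounded positive semidefinite kernels by randomized rounding; see also \cite{JSS}. The rate $l^{-1/2}$ is not square summable, and by Theorem \ref{Thm_example} it does not imply convergence. Eldan \cite{Eldan} bounds residual covariances in operator norm for decompositions of a measure into mixtures with small entropy cost. Theorem \ref{Thm_relabel} gives a summable bound of this type along a single nested sequence of partitions into cells of equal measure.

\section{\label{Sec_prelim}Preliminaries}

\subsection{Digits and averages}
Write $x=\sum_{i\geq0}x_{i}p^{i}\in\Zp$. Under the Haar probability measure, the digits $x_{i}$ are independent and uniform on $\{0,\ldots,p-1\}$. A \emph{ball of level} $l$ is obtained by fixing $x_{0},\ldots,x_{l-1}$, and $\bP_{l}$ is the conditional expectation given these digits. Up to null sets, the Monna map $\mu(x)=\sum_{i}x_{i}p^{-i-1}$ is a measure-preserving bijection onto $[0,1]$. It sends the balls of level $l$ to the intervals $[jp^{-l},(j+1)p^{-l}]$.

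Since $\T$ is compact and the $\bP_{l}$ increase strongly to $I$, the sequence $\eps_{l}$ is nonincreasing and tends to zero. The identity $(I-\bP_{l})\T=(I-\bP_{l})(\T-\bP_{l}\T\bP_{l})$ gives
\begin{equation}
\Vert(I-\bP_{l})\T\Vert\leq\Vert\bW-\bW^{(l)}\Vert_{2}.\label{HS}
\end{equation}
Below, $C$ denotes constants that do not depend on the level.

\subsection{Three classical results}
We use the following facts.

\emph{\L ojasiewicz's inequality} \cite{Loj}. If $j$ is real analytic near $z_{\ast}\in\R^{n}$, there are $\gamma\in(1,2]$ and $C$ such that $|j(z)-j(z_{\ast})|\leq C|\nabla j(z)|^{\gamma}$ near $z_{\ast}$.

\emph{The Dvoretzky--Wald--Wolfowitz theorem} \cite{DWW}. On an atomless probability space, let $w_{1},\ldots,w_{m}\geq0$ be measurable functions with sum $1$, and let $\mathcal{F}$ be a finite set of integrable functions. There is a measurable partition $B_{1},\ldots,B_{m}$ with $\int_{B_{i}}F=\int w_{i}F$ for all $i$ and all $F\in\mathcal{F}$.

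\emph{Hardy's inequality} \cite{HLP}. For $c_{j}\geq0$, one has $\sum_{n\geq1}(n^{-1}\sum_{j\leq n}c_{j})^{2}\leq4\sum_{j\geq1}c_{j}^{2}$.

\section{\label{Sec_limit}Limit sets of $p$-adic discrete DNNs}

For $l>L$ we set $\bg_{l}=\Phi(\bh^{(l-1)})$, so that $\bh^{(l)}=\bP_{l}\bg_{l}$.

\begin{lemma}
\label{Lem_compact}We have $\Vert\bg_{l}-\bh^{(l)}\Vert_{2}\leq\eps_{l}$. Both sequences are relatively compact in $L^{2}(\Zp)$, the set $\K$ is nonempty and compact, and $\Phi(\K)=\K$.
\end{lemma}

\begin{proof}
The estimate follows from $(I-\bP_{l})\bu=0$ and $\Vert\phi(\bh^{(l-1)})\Vert_{2}\leq1$. The range of $\Phi$ is relatively compact because $\T$ is compact. Suppose that $\bh^{(l_{j})}\to\bh$. Then $\bh^{(l_{j}+1)}\to\Phi(\bh)$, and $\Phi$ maps every limit point of $\bh^{(l_{j}-1)}$ to $\bh$.
\end{proof}

For $|t|<1$, let $U(t)=\int_{0}^{t}\operatorname{artanh}s\,ds$. Then $0\leq U\leq\log2$ and $U''\geq1$. For a symmetric kernel and $f,g\in L^{2}(\Zp)$, we set
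\[
E(f,g)=\int_{\Zp}\bigl(U(\phi(f))+U(\phi(g))\bigr)dx-\langle\phi(f),\T\phi(g)\rangle-\langle\bb,\phi(f)+\phi(g)\rangle.
\]
This function is bounded and symmetric in $(f,g)$. It is continuous, since $U\circ\phi$ is Lipschitz. From $U'(\phi(s))=s$ and $U''\geq1$ we obtain
\begin{equation}
E(f,g)-E(g,\tilde f)\geq\langle\tilde f-\Phi(g),\phi(f)-\phi(\tilde f)\rangle+\tfrac12\Vert\phi(f)-\phi(\tilde f)\Vert_{2}^{2}.\label{Descent}
\end{equation}

\begin{theorem}
\label{Thm_limit_set}
\begin{enumerate}
\item[(i)] If $q\leq1$, there is exactly one state, and $\bh^{(l)}$ converges to it.
\item[(ii)] If $\bW$ is symmetric, then $\Phi(\Phi(\bh))=\bh$ for every $\bh\in\K$.
\item[(iii)] If $\bW$ is symmetric and $\T\geq-I$, then $\K$ is a connected set of states.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $|\phi(s)-\phi(t)|<|s-t|$ for $s\neq t$, the map $\Phi$ strictly decreases every nonzero distance. The diameter of $\K=\Phi(\K)$ is attained, so it is zero. Thus $\K$ consists of one fixed point, and there can be no other fixed point.

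(ii) Apply (\ref{Descent}) to $(f,g,\tilde f)=(\bh^{(l-1)},\bh^{(l)},\bh^{(l+1)})$. The inner product vanishes, because $\tilde f-\Phi(g)$ is orthogonal to $\D^{l+1}$. Hence $E(\bh^{(l)},\bh^{(l+1)})$ is nonincreasing and $\Vert\phi(\bh^{(l+1)})-\phi(\bh^{(l-1)})\Vert_{2}\to0$. By Lemma \ref{Lem_compact}, $\phi(\Phi(\Phi(\bh)))=\phi(\bh)$ for $\bh\in\K$, and $\phi$ is injective.

(iii) Let $\bh\in\K$, $g=\Phi(\bh)$ and $m=\phi(\bh)-\phi(g)$. By (ii), $\bh-g=-\T m$, so $\langle\bh-g,m\rangle\leq\Vert m\Vert_{2}^{2}$. But $(\bh-g)m>m^{2}$ wherever $\bh\neq g$. Hence $\bh=g$ is a state. By compactness, $\bh^{(l+1)}-\bh^{(l)}\to0$, and a relatively compact sequence whose steps tend to zero has a connected limit set.
\end{proof}

\begin{remark}
The bound $\T\geq-I$ cannot be lowered. Take $\bW=-q$ with $q>1$, and a small constant $\bb\neq0$. The hidden states are the iterates of the injective map $s\mapsto\bb-q\tanh s$. Its only fixed point is repelling and differs from $\bh^{(L)}=\bb$, so the iterates do not converge. In the next section, positivity excludes this kind of oscillation.
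\end{remark}

\section{\label{Sec_example}A network without an infinite-depth limit}

\subsection{The construction}
Each neuron $x$ will carry an angle $\vartheta(x)$, whose digits are read from those of $x$. On one quarter of the circle, the next digit is read with a delay. Averaging then moves the hidden state towards this quarter, and we let the quarter turn slowly.

Fix $q>1$ and $L\geq1$. The data are a constant $c>0$, real numbers $\beta_{1},\beta_{2},\ldots$, and integers
\[
L+3=t_{1}<t_{2}<\cdots,\qquad n_{k}:=t_{k+1}-t_{k}-1\geq1.
\]
For $x\in\Zp$, set $a_{1}=x_{L}$. Given $a_{1},\ldots,a_{k}$, set $\vartheta_{k}=2\pi\sum_{j\leq k}a_{j}p^{-j}$ and
\[
a_{k+1}=\begin{cases}x_{t_{k+1}-1}&\text{if }\vartheta_{k}\in[\beta_{k},\beta_{k}+\pi/2)+2\pi\Z,\\ x_{t_{k}}&\text{otherwise.}\end{cases}
\]
Let $\vartheta=\lim\vartheta_{k}$. Let $a_{\ast}=x_{L+1}$ if $a_{1}=0$, and $a_{\ast}=x_{L+2}$ otherwise. The network is
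\begin{equation}
\bW(x,y)=2q\cos(\vartheta(x)-\vartheta(y)),\qquad\bxi=c\,1_{\{a_{\ast}=0\}}\in\D^{L+3}.\label{Ring}
\end{equation}
We write $e(t)=(\cos t,\sin t)$, $X=e(\vartheta)$ and $X_{l}=\bP_{l}X$. Thus $\bW(x,y)=2qX(x)\cdot X(y)$.

The \emph{arcs of generation} $k$ are the arcs $[2\pi jp^{-k},2\pi(j+1)p^{-k})$ of $\R/2\pi\Z$. Let $A_{k}$ be the union of those whose initial point lies in $[\beta_{k},\beta_{k}+\pi/2)$ modulo $2\pi$. For $l\geq t_{1}$ we define a partition $\mathcal{A}_{l}$ of the circle. If $l=t_{k}$, it consists of the arcs of generation $k$. If $t_{k}<l<t_{k+1}$, it consists of the arcs of generation $k$ inside $A_{k}$ and the arcs of generation $k+1$ outside $A_{k}$. We denote by $\bar e_{J}$ the mean of $e$ over an arc $J$.

\begin{lemma}
\label{Lem_ring}The function $\vartheta$ is continuous and uniformly distributed on $[0,2\pi]$, and $\vartheta$, $\bxi$, $(x_{0},\ldots,x_{L-1})$ are independent. The operator $\T/q$ is an orthogonal projection of rank two. For $t_{k}\leq l<t_{k+1}$ and $J\in\mathcal{A}_{l}$, we have $X_{l}=\bar e_{J}$ almost everywhere on $\{\vartheta\in J\}$, and
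\begin{equation}
\eps_{l}\leq\Vert\bW-\bW^{(l)}\Vert_{\infty}\leq8\pi q\,p^{-k}.\label{Ring_error}
\end{equation}
\end{lemma}

\begin{proof}
We have $\vartheta_{k}\in\D^{t_{k}}$ and $0\leq\vartheta-\vartheta_{k}\leq2\pi p^{-k}$, so $\vartheta$ is continuous. The digits $a_{1},a_{\ast},a_{2},a_{3},\ldots$ are read at increasing positions, starting from $L$, and each position is determined by earlier digits. Hence they are independent, uniform, and independent of $x_{0},\ldots,x_{L-1}$. In particular, $\sqrt2\cos\vartheta$ and $\sqrt2\sin\vartheta$ are orthonormal, and $\T/q$ is the projection onto their span.

For the same reason, given $x_{0},\ldots,x_{l-1}$, the digits $a_{j}$ that have not yet been read are independent and uniform. Those that have been read are $a_{1},\ldots,a_{k}$, together with $a_{k+1}$ when $l>t_{k}$ and $\vartheta_{k}\notin A_{k}$. So $\vartheta$ is conditionally uniform on an arc of $\mathcal{A}_{l}$, which gives the formula for $X_{l}$. Finally, $|X-X_{l}|\leq2\pi p^{-k}$ and $\bW^{(l)}(x,y)=2qX_{l}(x)\cdot X_{l}(y)$. Together with (\ref{HS}) and $\bP_{l}\bxi=\bxi$, this gives (\ref{Ring_error}).
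\end{proof}

\subsection{Reduction to the plane}
Set $\psi(s)=\int_{\Zp}\phi(s+\bb(x))\,dx$. Each derivative of $\psi$ is bounded, and $\psi'>0$. The range of $\Phi$ lies in the plane $\{\bb+X\cdot z:z\in\R^{2}\}$. Since $\bb$ is independent of $\vartheta$,
\[
\Phi(\bb+X\cdot z)=\bb+X\cdot F(z),\qquad F(z)=2q\int_{\Zp}X\,\psi(X\cdot z)\,dx.
\]
By rotation invariance,
\[
F(re(\alpha))=f(r)e(\alpha),\qquad f(r)=\frac q\pi\int_{0}^{2\pi}\cos s\;\psi(r\cos s)\,ds.
\]
The function $f$ is increasing, $f(0)=0$, $|f|\leq2q$ and $f'(0)=q\psi'(0)$.

\begin{lemma}
\label{Lem_states}There is $c>0$, depending only on $q$, such that the following holds whenever $\Vert\bu\Vert_{\infty}<c$. We have $q\psi'(0)>1$, and for some $r_{\ast}>0$ the states are $\bb$ and the points of the circle
\[
\mathcal{C}=\{\bb+r_{\ast}\cos(\vartheta-\alpha):\alpha\in\R\}.
\]
Moreover, the Picard iterates $\Phi^{n}(\bh)$ converge for every $\bh\in L^{2}(\Zp)$.
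\end{lemma}

\begin{proof}
Let $f_{0}$ be the function $f$ with $\phi$ in place of $\psi$. Its derivative $\frac q\pi\int_{0}^{2\pi}\cos^{2}s\,\phi'(r\cos s)\,ds$ decreases strictly on $[0,\infty)$ from the value $q>1$. Since $f_{0}$ is bounded, $f_{0}(r)-r$ has exactly two zeros in $[0,\infty)$, and both are simple.

As $\Vert\bb\Vert_{\infty}\to0$, we have $f\to f_{0}$ in $C^{1}([0,2q+1])$, while $f(0)=0$ and $f\leq2q$. Since $\Vert\bb\Vert_{\infty}<2c$, for small $c$ the function $f$ has exactly one positive fixed point $r_{\ast}$, and $f'(0)>1$. The last assertion holds because the orbits of an increasing bounded function converge.
\end{proof}

We fix this value of $c$ and set
\[
\kappa(\bu)=\int_{\Zp}\bigl(\phi(\bu+\bxi)-\phi(\bu+c/p)\bigr)dx,\qquad\mathcal{U}=\{\bu\in\D^{L}:\Vert\bu\Vert_{\infty}<c,\ \kappa(\bu)<0\}.
\]
By strict concavity, $\kappa(0)=\phi(c)/p-\phi(c/p)<0$. So $\mathcal{U}$ is a neighborhood of $0$ in $\D^{L}$. For the discrete DNN we put
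\begin{equation}
z_{l}=2q\int_{\Zp}X\phi(\bh^{(l)})\,dx,\qquad\text{so that}\qquad\bh^{(l)}=\bP_{l}\bb+X_{l}\cdot z_{l-1}\quad(l>L).\label{z_l}
\end{equation}
In the integral, $X$ may be replaced by $X_{j}$ for any $j\geq l$. For $l\geq t_{1}$ we have $\bP_{l}\bb=\bb$, and $X_{l}$ is a function of $\vartheta$. Therefore
\begin{equation}
z_{l}=F_{l}(z_{l-1}),\qquad F_{l}(z)=2q\int_{\Zp}X_{l}\,\psi(X_{l}\cdot z)\,dx,\qquad l\geq t_{1}.\label{F_l}
\end{equation}
Since $X_{l}\to X$ uniformly, $F_{l}\to F$ uniformly on bounded sets.

\begin{lemma}
\label{Lem_radius}If $\bu\in\mathcal{U}$, then $z_{l}\neq0$ for $l\geq L+2$, and $|z_{l}|\to r_{\ast}$.
\end{lemma}

\begin{proof}
We have $\bP_{L}\bxi=\bP_{L+1}\bxi=c/p$. Since $X$ has mean zero and is independent of $\bu$, it follows that $z_{L}=z_{L+1}=0$. Then $\bh^{(L+2)}$ equals $\bu+\bxi$ on $\{a_{1}=0\}$ and $\bu+c/p$ elsewhere. By independence,
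\[
z_{L+2}=\frac q\pi\,\kappa(\bu)\int_{0}^{2\pi/p}e(t)\,dt\neq0.
\]
Since $F_{l}(0)=0$, for every unit vector $v$ and every $r>0$ we have
\begin{equation}
v\cdot F_{l}(rv)=\int_{0}^{r}\Bigl(2q\int_{\Zp}(X_{l}\cdot v)^{2}\psi'(\rho X_{l}\cdot v)\,dx\Bigr)d\rho.\label{Radial}
\end{equation}
If $z_{l-1}\neq0$, then $X_{l}\cdot z_{l-1}$ is not the zero function, because
\[
|z_{l-1}|^{2}=2q\int_{\Zp}(X_{l}\cdot z_{l-1})\,\phi(\bh^{(l-1)})\,dx.
\]
Hence (\ref{Radial}) gives $z_{l}\neq0$, and the first assertion follows by induction.

The expression in parentheses in (\ref{Radial}) is nonnegative. It tends to $q\psi'(0)>1$ as $l\to\infty$ and $\rho\to0$, uniformly in $v$. So there is $r_{0}>0$ with $|z_{l}|\geq\min\{|z_{l-1}|,r_{0}\}$ for all large $l$, and $\liminf|z_{l}|>0$. By (\ref{z_l}), $\bb\notin\K$. Theorem \ref{Thm_limit_set}(iii) now gives $\K\subset\mathcal{C}$, that is, $|z_{l}|\to r_{\ast}$.
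\end{proof}

\subsection{The drift caused by averaging}
Let $\bu\in\mathcal{U}$. For $l\geq L+2$, write $z_{l}=r_{l}e(\alpha_{l})$ with $r_{l}>0$ and $|\alpha_{l+1}-\alpha_{l}|\leq\pi$. Since $r_{l}\to r_{\ast}$ and $F_{l}\to F$, we have $\alpha_{l}-\alpha_{l-1}\to0$.

\begin{lemma}
\label{Lem_drift}There are $C,c_{1},\eta>0$ such that, for all large $k$:
\begin{enumerate}
\item[(i)] $|\alpha_{l}-\alpha_{l-1}|\leq Cp^{-2k}$ if $t_{k}\leq l<t_{k+1}$;
\item[(ii)] $\alpha_{l}-\alpha_{l-1}\geq c_{1}p^{-2k}$ if $t_{k}<l<t_{k+1}$ and $\dist(\alpha_{l-1}-\beta_{k},2\pi\Z)\leq2\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $r=r_{l-1}$, $\alpha=\alpha_{l-1}$ and $\delta=2\pi p^{-k}$, and set
\[
\Gamma(y)=(y\cdot e'(\alpha))\,\psi(r\,y\cdot e(\alpha)),\qquad\chi_{r}(s)=r\sin^{2}s\;\psi'(r\cos s).
\]
The derivatives of $\Gamma$ of order at most three are bounded on the unit disc, uniformly in $l$. By (\ref{F_l}) and Lemma \ref{Lem_ring},
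\begin{equation}
r_{l}\sin(\alpha_{l}-\alpha_{l-1})=e'(\alpha)\cdot F_{l}(re(\alpha))=\frac q\pi\sum_{J\in\mathcal{A}_{l}}|J|\,\Gamma(\bar e_{J}).\label{Tangential}
\end{equation}
With $s=t-\alpha$, direct differentiation gives
\[
D^{2}\Gamma(e(t))[e'(t),e'(t)]=r^{2}\sin^{3}s\;\psi''(r\cos s)-2r\sin s\cos s\;\psi'(r\cos s)=-\chi_{r}'(s).
\]
Let $t_{J}$ be the midpoint of $J$, so that $e(t)-\bar e_{J}=(t-t_{J})e'(t_{J})+O(|J|^{2})$ on $J$. Expand $\Gamma$ about $\bar e_{J}$ and integrate over $J$. The linear term has integral zero, and $\int_{J}(t-t_{J})^{2}dt=|J|^{3}/12$. Thus
\[
|J|\,\Gamma(\bar e_{J})=\int_{J}\Gamma(e(t))\,dt+\frac{|J|^{2}}{24}\int_{J}\chi_{r}'(t-\alpha)\,dt+O(|J|^{4}).
\]
We sum over $J$. Both $\Gamma(e(t))=\sin s\;\psi(r\cos s)$ and $\chi_{r}'$ have integral zero over the circle. So (\ref{Tangential}) is $O(\delta^{3})$ when $l=t_{k}$.

When $t_{k}<l<t_{k+1}$, the arcs have length $\delta$ inside $A_{k}$ and $\delta/p$ outside. The set $A_{k}$ is an arc whose endpoints are within $\delta$ of $\beta_{k}$ and $\beta_{k}+\pi/2$. Hence (\ref{Tangential}) equals
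\[
\frac{q(1-p^{-2})}{24\pi}\,\delta^{2}\Bigl[\chi_{r}\bigl(\beta_{k}-\alpha+\tfrac\pi2\bigr)-\chi_{r}(\beta_{k}-\alpha)\Bigr]+O(\delta^{3}).
\]
This proves (i). At $r=r_{\ast}$ and $\alpha\in\beta_{k}+2\pi\Z$, the bracket equals $r_{\ast}\psi'(0)>0$. So (ii) follows by continuity.
\end{proof}

\subsection{Perpetual rotation}

\begin{theorem}
\label{Thm_example}Let $q>1$ and $L\geq1$. Let $(\omega_{l})_{l\geq1}$ be nonincreasing, with $\omega_{l}\geq1/l$ and $\sum\omega_{l}^{2}=\infty$. There are a continuous positive semidefinite kernel $\bW$ of rank two with $\Vert\T\Vert=q$, a locally constant bias $\bxi$, and a neighborhood $\mathcal{U}$ of $0$ in $\D^{L}$, such that:
\begin{enumerate}
\item[(i)] $\eps_{l}\leq\Vert\bW-\bW^{(l)}\Vert_{\infty}\leq\omega_{l}$ for all large $l$;
\item[(ii)] for every $\bu\in\mathcal{U}$, the set of states consists of one point and a circle $\mathcal{C}$, and every Picard iteration of $\Phi$ converges;
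\item[(iii)] for every $\bu\in\mathcal{U}$, the limit set of the discrete DNN is the whole circle $\mathcal{C}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the network (\ref{Ring}), so (ii) is Lemma \ref{Lem_states}. We may assume that $\omega_{l}\to0$, since otherwise we can replace $\omega_{l}$ by $l^{-1/2}$.

\emph{Choice of the levels.} For $k\geq1$, set
\begin{equation}
N_{k}=\#\{l\geq1:\omega_{l}\geq8\pi q\,p^{-k}\},\qquad t_{k+1}=L+3+2k+\lfloor N_{k}/2\rfloor.\label{Schedule}
\end{equation}
The $N_{k}$ are nondecreasing, so $n_{k}\geq1$. Since $\omega_{l}\geq1/l$, we have $N_{k}\geq\lfloor p^{k}/(8\pi q)\rfloor$, and hence $t_{k+1}\leq N_{k}$ for large $k$. Now (\ref{Ring_error}) gives (i).

For large $l$, the least $k$ with $8\pi q\,p^{-k}\leq\omega_{l}$ satisfies $p^{-k}\geq\omega_{l}/(8\pi qp)$. Therefore $\sum_{k}N_{k}p^{-2k}=\infty$. On the other hand, $N_{k}\leq2\sum_{j\leq k}n_{j}$, so
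\[
\sum_{k}N_{k}p^{-2k}\leq2\sum_{j}n_{j}\sum_{k\geq j}p^{-2k}\leq\frac83\sum_{j}n_{j}p^{-2j}.
\]
Thus $\sum_{k}n_{k}p^{-2k}=\infty$.

\emph{Choice of the angles.} Let $\sigma_{k}=\min\{n_{k}p^{-2k},1\}$, so that $\sum\sigma_{k}=\infty$. Set
\[
\beta_{1}=0,\qquad\beta_{k+1}=\beta_{k}+\frac{\sigma_{k}}{\sigma_{1}+\cdots+\sigma_{k}}.
\]
The series of increments diverges by the Abel--Dini theorem. Hence
\begin{equation}
\beta_{k}\to\infty,\qquad\beta_{k+1}-\beta_{k}\to0,\qquad\frac{\beta_{k+1}-\beta_{k}}{n_{k}}=o(p^{-2k}).\label{beta}
\end{equation}

\emph{A moving barrier.} Fix $\bu\in\mathcal{U}$. For $t_{k}\leq l<t_{k+1}$, set
\[
\hat\beta_{l}=\beta_{k}+\frac{l-t_{k}}{n_{k}}(\beta_{k+1}-\beta_{k}),\qquad\nu_{l}=\sum_{j:\,t_{j}>l}|\alpha_{t_{j}}-\alpha_{t_{j}-1}|,\qquad w_{l}=\alpha_{l}-\hat\beta_{l}-\nu_{l}.
\]
By Lemma \ref{Lem_drift}(i), $\nu_{l}$ is finite and tends to zero. Also $\hat\beta_{t_{k}}=\hat\beta_{t_{k}-1}$ for $k\geq2$, and $w_{l}-w_{l-1}\to0$. We claim that, for all large $l$,
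\begin{equation}
\dist(w_{l-1},2\pi\Z)\leq\eta\quad\Longrightarrow\quad w_{l}\geq w_{l-1}.\label{Barrier}
\end{equation}
If $l=t_{k}$, then $w_{l}-w_{l-1}=(\alpha_{l}-\alpha_{l-1})+|\alpha_{l}-\alpha_{l-1}|\geq0$. If $t_{k}<l<t_{k+1}$ and $k$ is large, then
\[
|\alpha_{l-1}-\beta_{k}-w_{l-1}|\leq\beta_{k+1}-\beta_{k}+\nu_{l-1}\leq\eta.
\]
So Lemma \ref{Lem_drift}(ii) applies, and (\ref{beta}) gives $w_{l}-w_{l-1}\geq(c_{1}-o(1))p^{-2k}\geq0$. This proves the claim.

Choose $l_{0}$ such that (\ref{Barrier}) holds and $|w_{l}-w_{l-1}|<\eta$ for $l>l_{0}$. Choose $n\in\Z$ with $w_{l_{0}}\geq2\pi n$. A step that starts in $[2\pi n,2\pi n+\eta]$ does not go down, and a step that starts above this interval cannot cross it. By induction, $w_{l}\geq2\pi n$ for all $l\geq l_{0}$. Hence $\alpha_{l}\geq\hat\beta_{l}+2\pi n\to\infty$.

Since $\alpha_{l}-\alpha_{l-1}\to0$, every angle is a limit point of $\alpha_{l}$ modulo $2\pi$. Together with $r_{l}\to r_{\ast}$ and (\ref{z_l}), this gives $\K=\mathcal{C}$.
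\end{proof}

The same construction gives a lower bound when the errors are square summable. If $q<1$ and $\bh$ is the state, Lemma \ref{Lem_compact} gives $\Vert\bh^{(l)}-\bh\Vert_{2}\leq q\Vert\bh^{(l-1)}-\bh\Vert_{2}+\eps_{l}$. So in the stable region, errors $O(l^{-s})$ give convergence at the rate $O(l^{-s})$. For $s<1$, this rate can fail at every $q>1$.

\begin{proposition}
\label{Prop_slow}Let $q>1$, $1/2<s<1$ and $\bu=0$. There is a network of the form (\ref{Ring}), with $\eps_{l}\leq l^{-s}$ for large $l$, whose hidden states converge to a state $\bh$ and satisfy
\[
\liminf_{l\to\infty}\,l^{2s-1}\Vert\bh^{(l)}-\bh\Vert_{2}>0.
\]
\end{proposition}

\begin{proof}
Use (\ref{Schedule}) with $\omega_{l}=l^{-s}$. As before, $\eps_{l}\leq\omega_{l}$ for large $l$, and now $t_{k}$ and $n_{k}$ are both of order $p^{k/s}$. By (\ref{F_l}), $z_{t_{k}}$ depends only on $\beta_{1},\ldots,\beta_{k-1}$. We may therefore choose recursively $\beta_{k}=\alpha_{t_{k}}$.

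Since $\sum n_{k}p^{-2k}<\infty$, Lemma \ref{Lem_drift}(i) shows that $\alpha_{l}$ has a limit $\alpha_{\infty}$. Hence $\bh^{(l)}\to\bh=\bb+r_{\ast}\cos(\vartheta-\alpha_{\infty})$, and Lemma \ref{Lem_drift}(ii) applies to every large $l$ that is not one of the $t_{k}$. For $t_{k}\leq l<t_{k+1}$ and large $k$, we obtain
\[
\alpha_{\infty}-\alpha_{l}\geq c_{1}n_{k+1}p^{-2k-2}-Cp^{-2k}\geq c_{2}\,l^{1-2s}
\]
with $c_{2}>0$. Finally, by (\ref{z_l}),
\[
r_{\ast}|\sin(\alpha_{\infty}-\alpha_{l})|\leq|z_{l}-r_{\ast}e(\alpha_{\infty})|\leq2q\Vert\bh^{(l)}-\bh\Vert_{2}.\qedhere
\]
\end{proof}

\section{\label{Sec_criterion}Convergence for square-summable errors}

In the next two lemmas, $\bW$ is symmetric with bounded rows. Thus $\Vert\T f\Vert_{\infty}\leq R\Vert f\Vert_{2}$ and, by duality, $\Vert\T f\Vert_{2}\leq R\Vert f\Vert_{1}$ for $f\in L^{2}(\Zp)$.

\subsection{The effective error is quadratic}

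\begin{lemma}
\label{Lem_quadratic}For $l>L$, we have $\Vert\bg_{l+1}-\Phi(\bg_{l})\Vert_{2}\leq(1+R)\eps_{l}^{2}$.
\end{lemma}

\begin{proof}
Let $v=\bg_{l}-\bh^{(l)}$, so that $\bP_{l}v=0$ and $\Vert v\Vert_{2}\leq\eps_{l}$. By Taylor's formula,
\[
\Phi(\bg_{l})-\bg_{l+1}=\T\bigl(\phi(\bh^{(l)}+v)-\phi(\bh^{(l)})\bigr)=\T\bigl(\phi'(\bh^{(l)})v\bigr)+\T\rho,\qquad|\rho|\leq v^{2}.
\]
Since $\phi'(\bh^{(l)})\in\D^{l}$, the projection $\bP_{l}$ annihilates $\phi'(\bh^{(l)})v$. By symmetry, $\Vert\T(I-\bP_{l})\Vert\leq\eps_{l}$, so the first term has norm at most $\eps_{l}^{2}$. The second has norm at most $R\Vert\rho\Vert_{1}\leq R\eps_{l}^{2}$.
\end{proof}

\subsection{A \L ojasiewicz inequality}
The map $\Phi$ need not be analytic on $L^{2}(\Zp)$. We therefore pass to a dual energy before making the usual finite-dimensional reduction.

\begin{lemma}
\label{Lem_Loj}Suppose that $f_{\ast}=\Phi(g_{\ast})$ and $g_{\ast}=\Phi(f_{\ast})$. There are $\gamma\in(1,2]$ and $C$ such that, for $(f,g)$ near $(f_{\ast},g_{\ast})$ in $L^{2}\times L^{2}$,
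\[
|E(f,g)-E(f_{\ast},g_{\ast})|\leq C\bigl(\Vert f-\Phi(g)\Vert_{2}+\Vert g-\Phi(f)\Vert_{2}\bigr)^{\gamma}.
\]
\end{lemma}

\begin{proof}
Regard $\mathcal{H}=L^{2}\oplus L^{2}$ as the $L^{2}$ space of two disjoint copies of $\Zp$. Put $B=(\bb,\bb)$ and $S(m,m')=(\T m',\T m)$. The operator $S$ is compact, self-adjoint, and bounded from $\mathcal{H}$ to $L^{\infty}$. With $\Lambda=\log\cosh$, define for $M\in\mathcal{H}$
\[
J(M)=\tfrac12\langle M,SM\rangle-\int\Lambda(SM+B),\qquad G(M)=M-\phi(SM+B).
\]
Since $|\tanh w|\leq1$ for $|\operatorname{Im}w|\leq\pi/4$, Cauchy's estimates give $|\phi^{(n)}|\leq n!\,(4/\pi)^{n}$ on $\R$. As $S$ maps $\mathcal{H}$ boundedly into $L^{\infty}$, both $J$ and $G$ are real analytic on $\mathcal{H}$. Moreover, $G$ is Lipschitz and $\nabla J=SG$.

Let $H=(f,g)$, $M=\phi(H)$ and $D=SM+B-H=(\Phi(g)-f,\Phi(f)-g)$. From $U(\phi(s))=s\phi(s)-\Lambda(s)$ we get
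\[
E(f,g)-J(M)=\int\bigl(\Lambda(H+D)-\Lambda(H)-\phi(H)D\bigr)\in\bigl[0,\tfrac12\Vert D\Vert^{2}\bigr].
\]
Also $\Vert G(M)\Vert=\Vert\phi(H)-\phi(H+D)\Vert\leq\Vert D\Vert$. At $(f_{\ast},g_{\ast})$ we have $D=0$. It therefore suffices to prove that
\begin{equation}
|J(M)-J(M_{\ast})|\leq C\Vert G(M)\Vert^{\gamma}\label{Loj_J}
\end{equation}
near the zero $M_{\ast}=(\phi(f_{\ast}),\phi(g_{\ast}))$ of $G$.

Let $\Pi$ be the spectral projection of $S$ for the eigenvalues of modulus greater than $1/2$; it has finite rank. For $z$ in its range, the map $w\mapsto(I-\Pi)\phi(S(z+w)+B)$ is a contraction of $\ker\Pi$ with constant $1/2$. By the analytic implicit function theorem, its fixed point $w(z)$ is analytic in $z$. Set $N(z)=z+w(z)$ and $j=J\circ N$.

For $M\in\mathcal{H}$ and $z=\Pi M$, the contraction moves $(I-\Pi)M$ by $\Vert(I-\Pi)G(M)\Vert$. Hence $\Vert M-N(z)\Vert\leq2\Vert G(M)\Vert$, and in particular $M_{\ast}=N(\Pi M_{\ast})$. It follows that $\Vert\nabla J\Vert\leq C\Vert G(M)\Vert$ on the segment from $M$ to $N(z)$. Thus, for $M$ near $M_{\ast}$,
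\[
|J(M)-j(z)|\leq C\Vert G(M)\Vert^{2},\qquad|\nabla j(z)|\leq C\Vert G(M)\Vert.
\]
\L ojasiewicz's inequality for $j$ at $\Pi M_{\ast}$ now gives (\ref{Loj_J}).
\end{proof}

\subsection{The convergence theorem}

\begin{theorem}
\label{Thm_criterion}Let $\bW$ be symmetric with bounded rows, let $\bxi\in L^{2}(\Zp)$, and assume $\sum\eps_{l}^{2}<\infty$. Then, for every $L\geq1$ and $\bu\in\D^{L}$, the sequences $\bh^{(2l)}$ and $\bh^{(2l+1)}$ converge in $L^{2}(\Zp)$, and $\Phi$ exchanges their limits. If $\T\geq-I$, then $\bh^{(l)}$ converges to a state.
\end{theorem}

\begin{proof}
The sequence $\eta_{l}=(1+R)\eps_{l}^{2}$ is nonincreasing and summable. For large $l$, set
\begin{gather*}
E_{l}=E(\bg_{l},\bg_{l+1}),\qquad d_{l}=\Vert\phi(\bg_{l+1})-\phi(\bg_{l-1})\Vert_{2},\\
a_{l}=d_{l}+\eta_{l-1},\qquad\Sigma_{l}=\sum_{j\geq l}\eta_{j}^{2}.
\end{gather*}
By (\ref{Descent}) and Lemma \ref{Lem_quadratic},
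\[
E_{l-1}-E_{l}\geq\tfrac12d_{l}^{2}-\eta_{l}d_{l}\geq\tfrac14d_{l}^{2}-\eta_{l}^{2}\geq\tfrac18a_{l}^{2}-2\eta_{l-1}^{2}.
\]
So the bounded sequence $E_{l}+2\Sigma_{l}$ decreases to a limit $E_{\infty}$. The numbers $V_{l}=E_{l}+2\Sigma_{l}-E_{\infty}\geq0$ satisfy
\begin{equation}
a_{l}^{2}\leq8(V_{l-1}-V_{l}).\label{V1}
\end{equation}
In particular, $a_{l}\to0$. Lemma \ref{Lem_quadratic} also gives
\[
\Vert\bg_{l+1}-\Phi(\bg_{l})\Vert_{2}+\Vert\bg_{l}-\Phi(\bg_{l+1})\Vert_{2}\leq\eta_{l}+\eta_{l-1}+qd_{l}\leq Ca_{l}.
\]
Hence every limit point of the relatively compact sequence $(\bg_{l},\bg_{l+1})$ satisfies the hypothesis of Lemma \ref{Lem_Loj} and has energy $E_{\infty}$. We cover the set of limit points by finitely many of the neighborhoods given by that lemma, and take the smallest exponent $\gamma\in(1,2]$. For all large $l$, this gives
\begin{equation}
V_{l}\leq Ca_{l}^{\gamma}+2\Sigma_{l}.\label{V2}
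\end{equation}

We show that $\sum a_{l}<\infty$. Let $n=2^{k}$ be large, and set $y_{k}=(nV_{n})^{1/2}$. By (\ref{V1}) and the Cauchy--Schwarz inequality,
\begin{equation}
\sum_{n<l\leq2n}a_{l}\leq\sqrt8\,y_{k}.\label{Block}
\end{equation}
So some $l\in(n,2n]$ has $a_{l}\leq\sqrt8\,y_{k}/n$. For this $l$, (\ref{V2}) gives $V_{2n}\leq V_{l}\leq C(y_{k}/n)^{\gamma}+2\Sigma_{n}$. Multiply by $2n$, take square roots, and use $y_{k}^{\gamma/2}\leq1+y_{k}$. We obtain
\[
y_{k+1}\leq C2^{-k(\gamma-1)/2}(1+y_{k})+2\,(2^{k}\Sigma_{2^{k}})^{1/2}.
\]
By monotonicity, $\Sigma_{2^{k}}\leq\sum_{i\geq k}2^{i}\eta_{2^{i}}^{2}$. Hence, by Cauchy's condensation test,
\[
\sum_{k}(2^{k}\Sigma_{2^{k}})^{1/2}\leq\sum_{k}\sum_{i\geq k}2^{(k+i)/2}\eta_{2^{i}}\leq4\sum_{i}2^{i}\eta_{2^{i}}<\infty.
\]
For large $k$, then, $y_{k+1}$ is at most $y_{k}/2$ plus the term of a convergent series. So $\sum y_{k}<\infty$, and (\ref{Block}) gives $\sum a_{l}<\infty$.

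Finally, $\Vert\bg_{l+2}-\bg_{l}\Vert_{2}\leq qd_{l}+\eta_{l+1}+\eta_{l-1}$ is summable. Thus $\bg_{2l}$ and $\bg_{2l+1}$ converge. The conclusions follow from Lemma \ref{Lem_compact} and Theorem \ref{Thm_limit_set}(iii).
\end{proof}

Theorems \ref{Thm_example} and \ref{Thm_criterion} together give the exact threshold.

\begin{corollary}
\label{Cor_threshold}Let $q>1$ and $L\geq1$, and let $\omega_{l}\geq1/l$ be nonincreasing. The following are equivalent:
\begin{enumerate}
\item[(i)] every network with a continuous positive semidefinite kernel, $\Vert\T\Vert=q$ and $\eps_{l}=O(\omega_{l})$ has an infinite-depth limit for every $\bu\in\D^{L}$;
\item[(ii)] $\sum\omega_{l}^{2}<\infty$.
\end{enumerate}
\end{corollary}

\begin{corollary}
\label{Cor_radial}Let $\bW(x,y)=k(x-y)$, where $k(y)=w(|y|_{p})$ belongs to $L^{2}(\Zp)$, and let $\bxi$ be H\"{o}lder continuous. For every input, the even and the odd layers converge. If $w$ is nonnegative and nonincreasing, then $\bh^{(l)}$ converges to a state, whatever the total coupling.
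\end{corollary}

\begin{proof}
The kernel is symmetric, and $R=\Vert k\Vert_{2}$. The part of $k$ outside $p^{l}\Zp$ lies in $\D^{l}$, so convolution with it has range in $\D^{l}$. The remaining part has $L^{1}$ norm at most $p^{-l/2}\Vert k\Vert_{2}$. By Young's inequality, $\eps_{l}$ decays exponentially, so Theorem \ref{Thm_criterion} applies. If $w$ is nonnegative and nonincreasing, then $k$ is a sum of nonnegative multiples of the indicator functions of the balls $p^{j}\Zp$. Thus $\T$ is a sum of nonnegative multiples of the $\bP_{j}$, and $\T\geq0$.
\end{proof}

\section{\label{Sec_relabel}Relabelling the neurons}

\subsection{A weak regularity lemma in operator norm}

\begin{theorem}
\label{Thm_relabel}Let $\bW$ have bounded rows, let $\bxi\in L^{\infty}(\Zp)$, and let $L\geq1$. There is a relabelling $\tau$ that preserves each ball of level $L$ and satisfies
\[
\sum_{l\geq L}\eps_{l}(\bW^{\tau},\bxi^{\tau})^{2}\leq1500\,\bigl(R^{2}+\Vert\bxi\Vert_{\infty}^{2}\bigr).
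\]
Consequently, if $\bW$ is positive semidefinite, the network with kernel $\lambda\bW^{\tau}$ and bias $\bxi^{\tau}$ has an infinite-depth limit for every $\lambda\geq0$ and every $\bu\in\D^{L}$.
\end{theorem}

\begin{proof}
The last assertion follows from the first and Theorem \ref{Thm_criterion}. For the first, we may assume by scaling that $R^{2}+\Vert\bxi\Vert_{\infty}^{2}=1$. Define $A:L^{2}(\Zp)\oplus\R\to L^{2}(\Zp)$ by $A(f,s)=\T f+s\bxi$. Then $Av(x)$ is the inner product of $v$ with the vector $(\bW(x,\cdot),\bxi(x))$, which has norm at most one for almost every $x$.

Let $s_{1}\geq s_{2}\geq\cdots$ be the singular values of $A$, with orthonormal right singular vectors $v_{1},v_{2},\ldots$, and put $f_{j}=Av_{j}$. By Bessel's inequality, $\sum f_{j}^{2}\leq1$ almost everywhere, and hence $\sum s_{j}^{2}\leq1$. We choose Borel representatives for which $\sum f_{j}^{2}\leq1$ everywhere.

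\emph{Step 1: rounding $n$ coordinates.} We use a mesh that depends on the neuron:
\[
\delta_{n}(x)=\frac1n\Bigl(1+\Bigl\lfloor\sum_{j\leq n}|f_{j}(x)|\Bigr\rfloor\Bigr).
\]
It takes at most $\sqrt n+1\leq2^{n}$ values, and $\sum_{j\leq n}|f_{j}|/\delta_{n}\leq n$. Let $\theta_{j}$ be the fractional part of $f_{j}/\delta_{n}$. For $\zeta\in\{0,1\}^{n}$, set
\[
Y_{j}^{\zeta}=\delta_{n}\bigl(\lfloor f_{j}/\delta_{n}\rfloor+\zeta_{j}\bigr),\qquad w_{\zeta}=\prod_{j:\,\zeta_{j}=1}\theta_{j}\prod_{j:\,\zeta_{j}=0}(1-\theta_{j}).
\]
These weights describe independent unbiased rounding of the coordinates. Hence, at each $x$, the matrix with entries $\sum_{\zeta}w_{\zeta}(f_{i}-Y_{i}^{\zeta})(f_{j}-Y_{j}^{\zeta})$ is diagonal, and its entries are at most $\delta_{n}^{2}/4$.

Apply the Dvoretzky--Wald--Wolfowitz theorem to the weights $w_{\zeta}$ and to all the products $(f_{i}-Y_{i}^{\zeta})(f_{j}-Y_{j}^{\zeta})$. It gives a Borel partition $(B_{\zeta})$. Let $Y^{(n)}=Y^{\zeta}$ on $B_{\zeta}$. The functions $f_{j}-Y_{j}^{(n)}$, $j\leq n$, are then orthogonal in $L^{2}(\Zp)$ and have norm at most $\Vert\delta_{n}\Vert_{2}/2$. So, for every unit vector $v$,
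\begin{equation}
\Bigl\Vert Av-\sum_{j\leq n}\langle v,v_{j}\rangle Y_{j}^{(n)}\Bigr\Vert_{2}\leq\rho_{n}:=\tfrac12\Vert\delta_{n}\Vert_{2}+s_{n+1}.\label{Rounding}
\end{equation}
The vector $Y^{(n)}/\delta_{n}\in\Z^{n}$ has $\ell^{1}$ norm at most $2n$. There are at most $2^{n}\binom{3n}{n}\leq16^{n}$ such vectors, so $Y^{(n)}$ takes at most $32^{n}$ values.

\emph{Step 2: summability.} By Hardy's inequality, for every $x$,
\[
\sum_{n}\delta_{n}(x)^{2}\leq2\sum_{n}n^{-2}+8\sum_{j}f_{j}(x)^{2}\leq12.
\]
Since $\delta_{n}\leq2\delta_{m}$ for $n\leq m<2n$, we get $\sum_{k\geq0}2^{k}\Vert\delta_{2^{k}}\Vert_{2}^{2}\leq48$. By monotonicity, $\sum_{k\geq0}2^{k}s_{2^{k}+1}^{2}\leq2$. Therefore
\begin{equation}
\sum_{k\geq0}2^{k}\rho_{2^{k}}^{2}\leq28.\label{Hardy}
\end{equation}

\emph{Step 3: placing the cells on the tree.} For $k\geq0$, let $\mathcal{Q}_{k}$ be the partition generated by $Y^{(1)},Y^{(2)},Y^{(4)},\ldots,Y^{(2^{k})}$ and the balls of level $L+k$, with null cells discarded. These partitions are nested, and
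\[
|\mathcal{Q}_{k}|\leq p^{L+k}\,32^{2^{k+1}}\leq p^{L+11\cdot2^{k}}.
\]
Assign to each ball of level $L$ its image under the Monna map $\mu$. By successive subdivision, assign to the cells of $\mathcal{Q}_{0},\mathcal{Q}_{1},\ldots$ nested closed intervals whose lengths equal the measures of the cells.

For almost every $x$, the intervals of the cells containing $x$ shrink to a point $\iota(x)$. The map $\iota$ is Borel and sends Haar measure to Lebesgue measure. Since the cells separate points, $\iota$ is injective outside the null set that it maps to endpoints of the intervals. It is therefore a Borel isomorphism between sets of full measure. Hence $\tau=\iota^{-1}\circ\mu$ is a relabelling. It preserves the balls of level $L$, and $\mu(\tau^{-1}Q)$ is an interval, up to a null set, for every cell $Q$.

Let $l\geq L+12\cdot2^{k}$. Call a ball of level $l$ \emph{good} if, up to a null set, it lies in one of the sets $\tau^{-1}Q$, $Q\in\mathcal{Q}_{k}$. At most $|\mathcal{Q}_{k}|$ balls are not good, and their total measure is at most $2^{-2^{k}}$. Let $v$ be a unit vector. The approximating function in (\ref{Rounding}) for $n=2^{k}$, composed with $\tau$, is constant on each good ball. Replacing it by zero on the other balls gives an element of $\D^{l}$. Since $|Av|\leq1$, we conclude that
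\[
\Vert(I-\bP_{l})(Av)^{\tau}\Vert_{2}^{2}\leq\rho_{2^{k}}^{2}+2^{-2^{k}}.
\]
Taking the supremum over $v$ gives $\eps_{l}(\bW^{\tau},\bxi^{\tau})^{2}\leq4(\rho_{2^{k}}^{2}+2^{-2^{k}})$. We use this bound for $12\cdot2^{k}\leq l-L<12\cdot2^{k+1}$, and the bound $\eps_{l}^{2}\leq4$ for $0\leq l-L<12$. By (\ref{Hardy}) and $\sum_{k}2^{k-2^{k}}\leq2$, the sum is at most $48+48(28+2)<1500$.
\end{proof}

\subsection{Square summability cannot be improved}

\begin{proposition}
\label{Prop_relabel_sharp}Let $\omega_{1}\geq\omega_{2}\geq\cdots\geq0$ be square summable. There is a positive semidefinite kernel $\bW$ with bounded rows such that $\eps_{l}(\bW^{\tau},0)\geq\omega_{l}$ for every relabelling $\tau$ and every $l\geq1$.
\end{proposition}

\begin{proof}
Let $\chi_{1},\chi_{2},\ldots$ be the Rademacher functions composed with $\mu$; they are independent uniform signs. Let $K=\lceil4\log p\rceil$ and
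\[
\bW(x,y)=\sqrt2\sum_{j\geq1}\omega_{\lceil j/K\rceil}\,\chi_{j}(x)\chi_{j}(y).
\]
This kernel is positive semidefinite, and $R^{2}=2K\sum\omega_{l}^{2}$.

We use the standard proof of the level-one inequality for Boolean functions. Fix $\tau$, $l$ and a ball $B$ of level $l$, and let $m_{j}$ be the mean of $\chi_{j}^{\tau}$ over $B$, for $j\leq Kl$. By Jensen's inequality and independence,
\[
\exp\Bigl(\sum_{j}m_{j}^{2}\Bigr)\leq p^{l}\int_{B}\exp\Bigl(\sum_{j}m_{j}\chi_{j}^{\tau}\Bigr)dx\leq p^{l}\prod_{j}\cosh m_{j}\leq p^{l}\exp\Bigl(\frac12\sum_{j}m_{j}^{2}\Bigr).
\]
So $\sum_{j}m_{j}^{2}\leq2l\log p$. Averaging over $B$ gives $\sum_{j\leq Kl}\Vert\bP_{l}\chi_{j}^{\tau}\Vert_{2}^{2}\leq Kl/2$. Hence $\Vert(I-\bP_{l})\chi_{j}^{\tau}\Vert_{2}^{2}\geq1/2$ for some $j\leq Kl$. This $\chi_{j}^{\tau}$ is a unit eigenfunction of the relabelled operator, with eigenvalue at least $\sqrt2\,\omega_{l}$.
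\end{proof}

\section{\label{Sec_discussion}Discussion and open problems}

\subsection{The role of the tree}
For $q\leq1$, all labellings that preserve the input term give the same infinite-depth limit. For every $q>1$ this fails. Applying Theorem \ref{Thm_relabel} to the network of Theorem \ref{Thm_example} gives two labellings of one continuous network. Under the first, the deep network diverges for all small inputs; under the second, it converges for all inputs. Thus the existence of the limit cannot be decided from the states or the dynamics of the continuous network alone.

\subsection{Open problems}
Our results concern the activation $\tanh$ and a fixed input level $L$. Condition (\ref{Criterion}) is sharp for classes of networks, in the sense of Corollary \ref{Cor_threshold}. It is not necessary for an individual network: by Theorem \ref{Thm_limit_set}(iii), a positive semidefinite network with finitely many states has a limit under every labelling. We leave the following questions open.
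\begin{enumerate}
\item Does Theorem \ref{Thm_criterion} hold without bounded rows?
\item Which connected sets of states of a given network occur as limit sets under some relabelling?
\item For a nonsymmetric kernel, does (\ref{Criterion}) imply that the hidden states approach a single orbit of $\Phi$?
\end{enumerate}

\end{document}
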